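# When Do Nonlinear Transformers Generalize in Context? A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang, Lu, Cui and Chen (2024) state that SGD trains a one-layer Transformer with softmax attention and a ReLU MLP to small hinge loss on unseen binary tasks. Their in-domain theorem cannot be proved at full strength, because it is false under both output scalings given in their paper. We prove this, and we give a short, self-contained proof of a corrected theorem for the same model and algorithm, with all four weight matrices trained. The original conclusion holds on the original test prompts when the pattern norm is a large enough constant. For every pattern norm, it holds on long test prompts sampled like the training prompts. The proof consists of a recursion in two scalars followed by a perceptron argument.

## 1 Introduction

In in-context learning (ICL), a trained model predicts the label of a query from labeled examples in its prompt. Li et al. (2024) study how this ability arises when both the attention layer and the MLP are nonlinear. Their main result, Theorem 3.3, asserts that training on a small set of tasks gives hinge loss $O(\epsilon)$ over all tasks. We call this *the original claim*. Their argument is a coupled induction on the gradient projections of four matrices, meant to show that attention concentrates on the examples that match the query. We know of no other proof and no earlier correction. This paper asks:

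*What is true about this training process, and how little is needed to prove it?*

### 1.1 Major Contributions

1. **Counterexamples to the original claim.** Li et al. give the output weights magnitude $1/m$ in their Section 2.3 and $1/\sqrt m$ in their Algorithm 1. With the first choice, the loss stays near $1$. With the second, the trained model misclassifies test prompts that the claim covers (Theorem 3.4).

2. **A corrected guarantee.** Theorem 3.2 covers the original widths, batch sizes, training lengths, step sizes and iteration counts. It is weaker than the original claim in the ways listed in Remark 3.3.

3. **A short proof.** We never track how attention evolves, or the weight that any single pattern receives. The only outside tools are standard concentration inequalities.

### 1.2 Related Work

**Training softmax attention for ICL.** Huang et al. (2023) and Zhang and Cao (2026) analyze other ICL tasks and losses. Dragutinović et al. (2025) interpret softmax attention as a kernel-weighted vote of context labels. Bietti et al. (2023) and Han and Ghoshdastidar (2026) find, on other tasks, that output weights are learned before attention. These works do not give the guarantee studied here.

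**Sources of the proof techniques.** Hu et al. (2020) show that two-layer networks behave linearly early in training, and Lyu et al. (2021) exploit a similar effect for symmetric data. Our scalar recursion is that of a two-layer linear network (Saxe et al., 2014). Lemma B.4 uses the idea of Diaconis and Freedman (1984) that a random projection of nearly orthogonal vectors looks Gaussian. Counting ReLU sign changes by anti-concentration is standard (Allen-Zhu et al., 2019). The perceptron argument is that of Novikoff (1962), which Brutzkus et al. (2018) applied to hinge-loss networks.

## 2 Problem Formulation

The setting is that of Li et al. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, $\circ$ for the entrywise product, and $\sigma$ for ReLU.

### 2.1 Learning Model and Generalization Error

A prompt $P$ has contexts $(x_i,y_i)\in\mathbb R^{d_{\mathcal X}}\times\{\pm1\}$, $i\in[l]$, and a query $x_0$ with label $z$. Labels are embedded as $\pm q\in\mathbb R^{d_{\mathcal Y}}$. Let $d=d_{\mathcal X}+d_{\mathcal Y}\le\min(m_a,m_b)$. Padding with zeros, we view the inputs and $e=(0,q)$ as vectors in $\mathbb R^d\subseteq\mathbb R^{m_b}$. The context tokens are $p_i=x_i+y_ie$.

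The trained weights are $\Psi=(W,V,W_Q,W_K)$, where $W=W_O\in\mathbb R^{m\times m_b}$, $V=W_V\in\mathbb R^{m_b\times d}$ and $W_Q,W_K\in\mathbb R^{m_a\times d}$. The output is

$$F(\Psi;P)=a^\top\sigma(WVh),\qquad h=\sum_{i=1}^l\pi_ip_i,\qquad \pi=\operatorname{softmax}\big((p_i^\top W_K^\top W_Qx_0)_{i\in[l]}\big).$$

The loss is $\ell=(1-zF)_+$. The generalization error is its mean over test prompts.

### 2.2 Training Algorithm

Initially, $V_0$ is $\delta$ times the inclusion of $\mathbb R^d$, with $\delta\in(0,0.2]$. The matrices $W_Q,W_K$ have $\delta$ in their first $d_{\mathcal X}$ diagonal entries and zeros elsewhere. The entries of $W_0$ are independent $\mathcal N(0,1/m)$. The untrained vector $a$ has independent fair signs. Unless stated otherwise, $|a_i|=1/\sqrt m$, as in Algorithm 1 of Li et al.

Let $\hat{\mathbb E}_t$ average over the $t$-th batch of $B$ fresh samples. SGD performs

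$$\Psi_{t+1}=\Psi_t+\eta\,\hat{\mathbb E}_t\big[\mathbf 1\{zF(\Psi_t;P)<1\}\,z\nabla F(\Psi_t;P)\big].$$

A sample with $zF<1$ is called *active*.

## 3 Theoretical Results

Section 3.1 summarizes the findings, Section 3.2 specifies the data, and Section 3.3 states the theorems.

### 3.1 Main Insights

**P1. The initial attention already carries the label.** It gives extra weight to contexts that match the query, so the weighted vote of the context labels is biased toward $z$.

**P2. Training amplifies this vote.** All samples push the weights in a common label direction. Their other contributions are spread over many orthogonal patterns.

**P3. Attention does not concentrate.** The margin is reached after a bounded displacement of the weights. This is too little to change attention on a typical query.

### 3.2 Data and Tasks

There are $M_1$ relevant patterns $\mu_j$ and $M_2=O(M_1)$ irrelevant patterns $\nu_k$. They are orthogonal and have norm $\beta\ge1$. An input is $\mu_j+\kappa\nu_k$, where $\kappa$ is uniform on $[-K,K]$ and $K\le1/2$.

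A task in $\mathcal T$ is an ordered pair of distinct relevant patterns, called *decisive*. They receive labels $+1$ and $-1$. Inputs with any other relevant pattern receive independent fair labels.

**Condition 3.1.** Each relevant pattern is the positive pattern of exactly $|\mathcal T_{tr}|/M_1\ge1$ training tasks, and the negative pattern of the same number.

We distinguish two kinds of prompts.

- An *$\alpha$-sampled* prompt has independent contexts. Each decisive pattern has probability $\alpha/2$, and the other relevant patterns share the remainder equally. Training prompts are $\alpha$-sampled and have length $l_{tr}$.
- In an *$\alpha'$-admissible* prompt, at least a fraction $\alpha'/2$ of the contexts share the query's relevant pattern. The original claim concerns these test prompts, while the experiments of Li et al. use sampled ones.

**Conventions.** We fix the details that the original statement leaves open, in agreement with its proofs and experiments. We take $|q|=1$ and $m_b=O(M_1)$. Training tasks are uniform on $\mathcal T_{tr}$, and irrelevant patterns are uniform and independent. The query carries either decisive pattern with probability $1/2$. Other queries must be excluded, since their labels are fair coins and every model has expected loss at least $1$ on them.

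As in the original, $\alpha,\beta,\delta$ are constants. Our constants depend only on these and on the constant in $m_b=O(M_1)$.

### 3.3 In-Domain Generalization and Its Limits

With constants absorbed, the original claim assumes Condition 3.1 and:

- (i) $m=\Omega(M_1^2\log M_1)$;
- (ii) $B=\Omega(\max\{\epsilon^{-2},M_1\}\log M_1)$;
- (iii) $l_{tr}=\Omega(\log M_1)$ and test length $l_{ts}\ge1/\alpha'$;
- (iv) $\eta\le1$ and $\eta T=\Theta(M_1\sqrt{\log M_1})$.

It concludes that, with high probability, the generalization error on $\alpha'$-admissible prompts is $O(\epsilon)$.

Put $n=\min\{M_1,M_2,l_{tr}\}$.

**Theorem 3.2 (In-Domain Generalization).** *There are constants $C_0,C$ with the following property. Assume Condition 3.1, $n\ge C_0$, $\eta\le1$, and*

$$m\ge M_1^2\log M_1,\quad B\ge C_0M_1\log M_1,\quad l_{tr}\ge C_0\log M_1,\quad C_0\le\eta T\le M_1^2.$$

*With probability at least $1-M_1^{-10}$, the last iterate $\Psi_T$ satisfies both statements below.*

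*(a) If $\epsilon\in(0,1)$ and $\delta^2\beta^2\ge2\log\frac{8}{\alpha'\epsilon}$, then $\ell\le\epsilon$ on every $\alpha'$-admissible prompt of every task.*

*(b) Let the test task be uniform on $\mathcal T$ and the prompt be $\alpha'$-sampled. If $\alpha'\ge\alpha$, then*

$$\mathbb E\,\ell\le C\big(l_{ts}^{-1/2}+n^{-1/4}\big).$$

*For every $\alpha'\in(0,1]$, the classification error is at most $C(l_{ts}^{-1/2}+n^{-1/4})/\alpha'$.*

**Remark 3.3 (Comparison with the original claim).** For large $M_1$ and $M_2$, conditions (i)–(iv) with suitable constants imply our training hypotheses. We also show that $O(1/\eta)$ iterations suffice. The theorem falls short of the original claim in three ways.

1. It uses the scaling $1/\sqrt m$.
2. It needs either a large enough $\beta$ or sampled test prompts.
3. It needs $n$ to be large. In (a), $C_0$ depends on $\beta$. In (b), loss $O(\epsilon)$ is guaranteed once $n\ge\epsilon^{-4}$ and $l_{ts}\ge\epsilon^{-2}$.

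The next theorem shows that the first two restrictions cannot be dropped. We do not claim that the rates in the third are optimal.

**Theorem 3.4 (Failure of the Original Claim).** *Fix any $\alpha,\beta,\delta$, and let $M_1$ be large.*

*(a) If $|a_i|=1/m$ and (i) and (iv) hold, then with probability at least $1-e^{-m/2}$ every prompt has loss $1-O(m^{-1/2})$.*

*(b) Let $|a_i|=1/\sqrt m$ and assume the hypotheses of Theorem 3.2. Put $l_{ts}=\lceil4e^{3\delta^2\beta^2/2}\rceil$ and $\alpha'=2/l_{ts}$. With probability at least $1-M_1^{-10}$, the loss exceeds $1$ on every prompt of length $l_{ts}$ in which one context shares the query's relevant pattern and all others have label $-z$.*

**Remark 3.5.** The prompts in (b) are $\alpha'$-admissible and satisfy (iii). Both failures persist for arbitrarily large $B$, which is the only place where $\epsilon$ enters (i)–(iv).

Adversarial labels are not needed. For $\beta=1$ and $\delta=0.2$ we have $l_{ts}=5$. Take one context with each decisive pattern and three with other patterns. The three random labels all equal $-z$ with probability $1/8$, so the generalization error is at least $1/8$.

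## 4 The Mechanism of the Trained Transformer

At initialization, the attention weights are $\pi_i^0\propto\exp(\delta^2x_i^\top x_0)$, and the attention output is

$$h^0=\bar x+\bar ye,\qquad \bar x=\sum_i\pi_i^0x_i,\qquad \bar y=\sum_i\pi_i^0y_i .$$

We call $\bar y$ the *vote* and write $\hat z$ for its sign, with $\hat z=1$ at zero. On training prompts, $z\bar y$ is close to

$$\rho=\rho(\alpha)=\frac{\alpha(\theta-1)}{2+\alpha(\theta-1)}\in(0,1),\qquad\theta=e^{\delta^2\beta^2}.$$

A distribution of prompts is *spread* if $\|\mathbb E\,x_0x_0^\top\|$ and $\|\mathbb E\,\bar x\bar x^\top\|$ are $O(1/n)$.

**Proposition 4.1.** *Under the hypotheses of Theorem 3.2, with probability at least $1-M_1^{-10}$ we have $|\Psi_T-\Psi_0|\le C$, $|F(\Psi_T;\cdot)|\le C$, and*

$$\hat zF(\Psi_T;P)\ge|\bar y|/\rho-1/(4\theta)\quad\text{for every prompt with }|\bar y|\ge1/2,\tag{1}$$

$$\mathbb E\big(|\bar y|/\rho-\hat zF(\Psi_T;P)\big)_+\le Cn^{-1/4}\quad\text{for every spread distribution.}\tag{2}$$

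**Remark 4.2.** The trained model follows the initial vote, whether or not that vote is right. By Lemma B.3, its attention weights on spread prompts differ from the initial ones by $O(n^{-1/2})$ in mean $\ell^1$ norm. So training does not produce the concentration asserted in Corollary 4.3 of Li et al.

## 5 Conclusion

In this model, SGD achieves in-context classification by amplifying a vote that is present at initialization. This explains both the corrected guarantee and the failure of the original one. We have not treated the out-of-domain or pruning theorems of Li et al. It remains open whether longer training at scale $1/m$ recovers their in-domain conclusion.

## A Proof Sketch

A matrix of bounded Frobenius norm maps a spread random vector to a vector of typical size $O(n^{-1/2})$. Hence a bounded change of the weights affects a typical prompt only through the single vector $WVe$. Whatever this vector is, a typical neuron fires on half of a batch. So SGD follows the dynamics of a linear network until the margin is nearly $1$.

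After that, we split the updates into a label part, which can only increase margins, and a pattern part. The perceptron argument bounds the pattern part by a small multiple of the square root of the progress made by the label part.

## B Proofs of the Main Theorems

### B.1 Preliminaries

The constants $c,C>0$ may change between lines. A small constant $r>0$ is chosen after them, and $C_0$ is chosen last. In particular, $\tau:=n^{-1/4}\le r^4$.

We use the following standard facts (Boucheron et al., 2013; Vershynin, 2018).

- *Hoeffding.* An average of $k$ independent variables with sub-Gaussian norm at most $C$ deviates from its mean by more than $t$ with probability at most $2e^{-ckt^2}$.
- *Chernoff.* An average of $k$ independent variables in $[0,1]$ with means at most $p$ exceeds $2p$ with probability at most $e^{-kp/3}$.
- *Gaussian concentration.* A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$. Since $\mathbb E\|W_0\|\le1+\sqrt{m_b/m}$, this gives $\|W_0\|\le3$ except with probability $e^{-m/2}$.

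Let $u=a\circ\mathbf 1\{WVh\ge0\}$ and $g=\sum_i\pi_i\,\big(u^\top WV(p_i-h)\big)\,p_i$. Then

$$\nabla_WF=u(Vh)^\top,\quad\nabla_VF=W^\top uh^\top,\quad\nabla_{W_Q}F=W_Kg\,x_0^\top,\quad\nabla_{W_K}F=W_Qx_0\,g^\top.\tag{3}$$

Since $|u|\le|a|$ and $|h|\le C$, under either output scaling we have

$$\|W_{t+1}\|+\|V_{t+1}\|\le(1+C\eta|a|)(\|W_t\|+\|V_t\|).\tag{4}$$

Now let $|a|=1$ and $\|W_0\|\le3$. Call $\Psi$ *bounded* if $|\Psi-\Psi_0|\le C$. Softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$. Hence, on bounded states and uniformly over prompts, $F$ and $WVh$ are bounded and Lipschitz in $\Psi$. Likewise, the gradient (3) is bounded and is Lipschitz in $(\Psi,u)$.

The iterate $\Psi_t$ is bounded whenever $\eta t\le C$. Indeed, (4) bounds $\|W_t\|$, $\|V_t\|$ and hence $|g|$. The same growth estimate then bounds $\|W_Q\|+\|W_K\|$, so every step has norm at most $C\eta$.

For $\zeta\in\mathbb R^m$ and $v\ge0$, let $\Psi(\zeta,v)$ have the initial attention matrices and

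$$W=W_0+(a\circ\zeta)e^\top,\qquad V=V_0+(v-\delta)ee^\top.$$

A scalar $\omega$ in place of $\zeta$ means that all entries equal $\omega$. The following lemmas are proved in Appendix C.

**Lemma B.1 (Initialization).** *With probability at least $1-M_1^{-14}$, we have $\|W_0\|\le3$ and*

$$a^\top\sigma(W_0x+sa)=s/2+O\big(\tau(|x|+|s|)\big)\quad\text{for all }x\in\mathbb R^{m_b},\ s\in\mathbb R.\tag{5}$$

*On this event $|W_0^\top a|\le C\tau$. Moreover, for $0\le\omega,v\le C$ and $\min_i\zeta_i\ge\omega$, every prompt satisfies*

$$F(\Psi(\omega,v))=\tfrac12\omega v\bar y+O(\tau),\qquad \hat zF(\Psi(\zeta,v))\ge\tfrac12\omega v|\bar y|-C\tau.\tag{6}$$

The deterministic estimates below are made on this event.

**Lemma B.2 (Initial attention).** *Consider an $\alpha$-sampled prompt of length $l$. Let $\mu$ be the query's relevant pattern and $\mu'$ the other decisive pattern. Put $x^*=\frac{\alpha(\theta\mu+\mu')}{2+\alpha(\theta-1)}$. With constants uniform in $\alpha$, and for all $t>0$,*

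$$\mathbb E|h^0-x^*-z\rho e|^2\le C(1/l+1/n),\qquad\Pr\big(z\bar y<\rho-t-Cn^{-1/2}\big)\le4e^{-clt^2}.$$

**Lemma B.3 (Spread prompts).** *Let the prompt distribution be spread, let $\Psi$ be bounded, and put $b(\Psi)=WVe$. Then*

$$\mathbb E|\pi-\pi^0|_1^2\le C/n,\qquad\mathbb E\big|WVh-\delta W_0\bar x-\bar y\,b(\Psi)\big|^2\le C/n.\tag{7}$$

*For every random vector $\phi$ and each $x\in\{x_0,\bar x\}$,*

$$|\mathbb E\,\phi x^\top|^2\le(C/n)\,\mathbb E|\phi|^2.\tag{8}$$

**Lemma B.4 (Neurons fire half of the time).** *With probability at least $1-M_1^{-14}$ over $W_0$ and a batch, the batch is* regular, *meaning that its empirical distribution is spread and*

$$\hat{\mathbb E}(z\bar y-\rho)^2\le C/n,\qquad|\hat{\mathbb E}u-a/2|\le C\tau\ \text{ for all bounded }\Psi.$$

**Lemma B.5 (Linearization).** *Fix nonrandom $\omega\in[0,C]$ and $v\in[\delta,C]$, and let $\Psi^*=\Psi(\omega,v)$. Call a training sample* good *if its batch is regular, $z\bar y\ge\rho-r^4$, and at most $Cr^2m$ entries of $W^*V^*h^0$ have modulus at most $r^2/\sqrt m$. A sample is good with probability at least $1-2M_1^{-14}$.*

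*For a good sample, let $u^*$ be the value of $u$ at $\Psi^*$, and put*

$$L=z\bar y\,\big(vu^*e^\top,\ \tfrac\omega2ee^\top,\ 0,\ 0\big),\qquad N=z\big(\delta u^*\bar x^\top,\ \tfrac\omega2e\bar x^\top,\ \nabla_{W_Q}F(\Psi^*),\ \nabla_{W_K}F(\Psi^*)\big).$$

*Whenever $|\Psi-\Psi^*|\le Cr^3$,*

$$z\nabla F(\Psi)=L+N+O(r),\qquad zF(\Psi)=zF(\Psi^*)+\langle L+N,\Psi-\Psi^*\rangle+O(r^4).\tag{9}$$

### B.2 Proof of Proposition 4.1

**Step 1: SGD follows two scalars until the margin is nearly 1.** Define

$$\omega_0=0,\quad v_0=\delta,\qquad\omega_{t+1}=\omega_t+\tfrac12\eta\rho v_t,\qquad v_{t+1}=v_t+\tfrac12\eta\rho\omega_t.$$

Let $t_0$ be the first time with $\frac12\rho\omega_tv_t\ge1-A\tau$, where the constant $A>0$ is chosen below. Since $v_t\ge\delta$ and $\omega_t\ge\frac12\eta t\rho\delta$, we have $\eta t_0\le C$. Thus $t_0\le T$, and $\omega_t$, $v_t$ and $\Psi_t$ are bounded for $t\le t_0$. These bounds do not depend on $A$.

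By Lemma B.4, Markov's inequality and $\eta T\le M_1^2$, there are at most $1/(\eta M_1)$ irregular batches, except with probability $M_1^{-11}$.

We show by induction that $D_t:=|\Psi_t-\Psi(\omega_t,v_t)|\le C_1\tau$ for $t\le t_0$. Suppose this holds up to a time $t<t_0$ whose batch is regular. By (6), a sample with $z\bar y\le\rho(1+\tau)$ has

$$zF(\Psi_t)\le(1-A\tau)(1+\tau)+C(1+C_1)\tau<1,$$

provided $A$ is large in terms of $C_1$. By Chebyshev's inequality, the inactive fraction of the batch is therefore at most $C/(n\tau^2)=C\tau^2$. Lemmas B.3 and B.4 give

$$H:=\hat{\mathbb E}_t[\mathbf 1\{zF<1\}\,zuh^\top]=\hat{\mathbb E}_t[z\bar yu]\,e^\top+\hat{\mathbb E}_t[zu\bar x^\top]+O(\tau)=\tfrac12\rho\,ae^\top+O(\tau).$$

By (3), the increments of $W$ and $V$ are $\eta HV_t^\top$ and $\eta W_t^\top H$. By (8), those of $W_Q$ and $W_K$ are $O(\eta\tau)$. Also $V_te=v_te+O(D_t)$ and $W_t^\top a=\omega_te+O(D_t+\tau)$. Therefore

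$$D_{t+1}\le(1+C\eta)D_t+C\eta\tau.$$

Each irregular batch adds at most $C\eta$ to $D_t$, for a total of at most $C/M_1$. Iterating gives $D_{t+1}\le C\tau$, with a constant independent of $A$ and $C_1$. Take $C_1$ to be this constant, and then fix $A$. This completes the induction.

Set $(\omega,v)=(\omega_{t_0},v_{t_0})$ and $\Psi^*=\Psi(\omega,v)$. The pair $(\omega,v)$ is nonrandom, and

$$|\Psi_{t_0}-\Psi^*|\le C\tau,\qquad\tfrac12\omega v\ge1/\rho-C\tau,\qquad c\le\omega,v\le C.$$

**Step 2: The label part of later updates increases margins.** Apply Lemma B.5 at $\Psi^*$. By Markov's inequality, except with probability $2M_1^{-11}$,

$$\eta\sum_{t<T}\hat{\mathbb E}_t\mathbf 1\{\text{not good}\}\le1/M_1.\tag{10}$$

The failure probabilities so far sum to less than $M_1^{-10}$. The rest of the proof is deterministic.

Let $\chi$ indicate that a sample is good and active. For $t\ge t_0$, define

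$$(S_t,L_t,N_t)=\eta\sum_{s=t_0}^{t-1}\hat{\mathbb E}_s\big[\chi\cdot(1,L,N)\big].$$

Let $t_1$ be the first $t\le T$ with $S_t>r^3$, or $T$ if there is none. Put $S=S_{t_1}$, so that $S\le2$.

Gradients are bounded within distance $1$ of $\Psi^*$. So induction and (10) give $|\Psi_t-\Psi^*|\le C(S_t+\tau)\le Cr^3$ for $t_0\le t<t_1$. Summing the first identity in (9), we get

$$\Psi_t=\Psi^*+L_t+N_t+O(rS_t+\tau)\qquad(t_0\le t\le t_1).\tag{11}$$

Good samples have $z\bar y\ge\rho/2$. Hence $\Psi^*+L_t=\Psi(\zeta,v')$ with $\min_i\zeta_i\ge\omega$ and $v+cS_t\le v'\le C$. By (6), every prompt satisfies

$$\hat zF(\Psi^*+L_t)\ge(1/\rho+cS_t)|\bar y|-C\tau\qquad(t_0\le t\le t_1).\tag{12}$$

**Step 3: The pattern part stays small.** For any two good samples, $\langle L,N'\rangle=0$ because $\bar x'\perp e$. Also $\langle L,L'\rangle\ge0$ because $u_i^*u_i^{*\prime}\ge0$ for each $i$. A good sample has $zF(\Psi^*)\ge1-Cr^4$ by (6). If it is active at a time $t\in[t_0,t_1)$, then (9) and (11) give

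$$1>zF(\Psi_t)\ge1+\langle N,N_t\rangle-Cr^4.$$

Moreover, $|\hat{\mathbb E}_t\chi N|^2\le(C/n)\hat{\mathbb E}_t\chi$. This follows from (3) and (8) for a regular batch, and $\chi=0$ on any other batch. Thus

$$|N_{t+1}|^2-|N_t|^2=2\eta\,\hat{\mathbb E}_t[\chi\langle N,N_t\rangle]+\eta^2|\hat{\mathbb E}_t\chi N|^2\le Cr^4(S_{t+1}-S_t).$$

Summing gives $|N_{t_1}|\le Cr^2\sqrt S$.

**Step 4: The last iterate.** Suppose $|\Psi-\Psi_{t_1}|\le\tau$ and $|\bar y|\ge\rho/2$. By (11), (12) and Step 3,

$$\hat zF(\Psi)\ge|\bar y|/\rho+cS-C\big(r^2\sqrt S+rS+\tau\big)\ge|\bar y|/\rho+\tfrac c2S-Cr^4.\tag{13}$$

The second inequality uses the AM–GM inequality and the smallness of $r$.

If $t_1<T$, then $S>r^3$, so (13) gives every good sample a margin above $1$. By induction, only samples that are not good contribute updates from time $t_1$ on. By (10), they move the weights by at most $C/M_1\le\tau$ in total, which maintains the hypothesis of (13).

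In all cases, then, $|\Psi_T-\Psi_{t_1}|\le\tau$. So $\Psi_T$ is bounded, and (13) gives (1) once $Cr^4\le1/(4\theta)$.

For (2), put $\Psi'=\Psi^*+L_{t_1}$. The first two blocks of $N_{t_1}$ annihilate $e$, and the value matrix of $\Psi'$ maps $e$ to a multiple of $e$. Hence $b(\Psi'+N_{t_1})=b(\Psi')$, and (11) gives $|b(\Psi_T)-b(\Psi')|\le C(rS+\tau)$. Applying (7) to both states yields

$$|F(\Psi_T)-F(\Psi')|\le C(rS+\tau)|\bar y|+\xi,\qquad\mathbb E\xi^2\le C/n.$$

For small $r$, the gain $cS|\bar y|$ in (12) absorbs $CrS|\bar y|$. Thus $\hat zF(\Psi_T)\ge|\bar y|/\rho-C\tau-\xi$, which proves (2). ∎

### B.3 Proof of Theorem 3.2

(a) A context that shares the query's relevant pattern has label $z$ and initial logit at least $\frac34\delta^2\beta^2$. Every other context has logit at most $\frac14\delta^2\beta^2$. The other contexts therefore have total weight at most $\frac2{\alpha'}e^{-\delta^2\beta^2/2}\le\epsilon/4$. So $z\bar y\ge1-\epsilon/2$, and (1) gives $zF\ge1-\epsilon/2-1/(4\theta)\ge1-\epsilon$.

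(b) The patterns of each $x_i$, $0\le i\le l_{ts}$, are marginally uniform, so $\|\mathbb E x_ix_i^\top\|\le C/n$. Since $\pi_i^0\le C/l_{ts}$, convexity gives $\bar x\bar x^\top\preceq\frac C{l_{ts}}\sum_{i\ge1}x_ix_i^\top$. Hence the test distribution is spread.

Treating the cases $z\bar y>0$ and $z\bar y\le0$ separately, and using $|F|\le C$ in the second, we obtain

$$\ell\le C(\rho-z\bar y)_++\big(|\bar y|/\rho-\hat zF\big)_+.$$

Let $\rho'=\rho(\alpha')$. Lemma B.2 gives $\mathbb E|z\bar y-\rho'|\le C(l_{ts}^{-1/2}+\tau)$. If $\alpha'\ge\alpha$, then $\rho'\ge\rho$, and the loss bound follows from (2).

For any $\alpha'$, the event $zF\le0$ forces either $|z\bar y-\rho'|\ge\rho'/2$ or $|\bar y|/\rho-\hat zF\ge\rho'/2$. Markov's inequality and $\rho'\ge c\alpha'$ give the classification bound. ∎

### B.4 Proof of Theorem 3.4

(a) Here $|a|=m^{-1/2}$, and (i) and (iv) give $\eta T|a|=O(1)$. If $\|W_0\|\le3$, then (4) gives $\|W_T\|+\|V_T\|=O(1)$. Hence $|F|\le|a|\,\|W_T\|\,\|V_T\|\,|h|=O(m^{-1/2})$.

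(b) All initial logits lie in $[-\frac14\delta^2\beta^2,\frac54\delta^2\beta^2]$. The matching context thus has weight at most $e^{3\delta^2\beta^2/2}/l_{ts}\le1/4$. So $z\bar y\le-1/2$ and $\hat z=-z$. By (1), $zF\le-1/4$. ∎

## C Proofs of the Key Lemmas

### C.1 Proof of Lemma B.1

Fix a unit vector $(x,s)$. The left side of (5) is an average of $m$ independent copies of $\varsigma\,\sigma(G+s\varsigma)$, where $\varsigma$ is a fair sign and $G\sim\mathcal N(0,|x|^2)$ is independent of it. By the symmetry of $G$, the mean is

$$\tfrac12\mathbb E[\sigma(G+s)-\sigma(-G-s)]=s/2.$$

By Hoeffding's inequality, the deviation exceeds $\lambda M_1^{-1/2}$ with probability at most $2e^{-c\lambda^2M_1\log M_1}$. For a large constant $\lambda$, take a union bound over an $M_1^{-1}$-net of the sphere with at most $(3M_1)^{m_b+1}$ points. When $\|W_0\|\le3$, the deviation is $C$-Lipschitz and positively homogeneous in $(x,s)$. This proves (5).

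The identity $a^\top W_0x=a^\top\sigma(W_0x)-a^\top\sigma(-W_0x)$ then bounds $|W_0^\top a|$. Finally,

$$F(\Psi(\zeta,v))=a^\top\sigma\big(W_0(\delta\bar x+v\bar ye)+v\bar y\,(a\circ\zeta)\big).$$

So (5) gives the first part of (6). The second follows because $\hat zF$ is nondecreasing in each $\zeta_i$, with slope $0$ or $v|\bar y|a_i^2$. ∎

### C.2 Proof of Lemma B.2

Condition on the task and the query, and let $\lambda_i=\exp(\delta^2x_i^\top x_0)\in[c,C]$. Then $h^0$ is the ratio of the averages of $\lambda_ip_i$ and $\lambda_i$.

Except with probability $1/M_2$, the irrelevant patterns of $x_i$ and $x_0$ differ. In that case $\lambda_i=\theta$ if $x_i$ carries $\mu$, and $\lambda_i=1$ otherwise. The coefficient $\kappa$ and the random labels have mean zero. The nondecisive patterns average to a vector of norm $\beta/\sqrt{M_1-2}$. Thus, up to errors $O(n^{-1/2})$,

$$\mathbb E\lambda_i=1+\tfrac\alpha2(\theta-1),\qquad\mathbb E\lambda_ip_i=\tfrac\alpha2\big(\theta\mu+\mu'+(\theta-1)ze\big).$$

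The ratio of these expressions is $x^*+z\rho e$. Both averages have mean squared deviation $O(1/l)$, and the denominator is at least $c$. This proves the first bound. The second is Hoeffding's inequality applied to $\lambda_i$ and $\lambda_iy_i$. ∎

### C.3 Proof of Lemma B.3

For a fixed matrix $X$ and $x\in\{x_0,\bar x\}$, spreadness gives $\mathbb E|Xx|^2\le(C/n)|X|^2$.

First let $X$ be the change in $W_K^\top W_Q$ since initialization, so that $|X|\le C$. Each logit changes by at most $C|Xx_0|$. This proves the bound on $\pi-\pi^0$, and also gives $\mathbb E|h-h^0|^2\le C/n$.

Next let $X=WV-W_0V_0$. Then $|X|\le C$ and $WVh^0=\delta W_0\bar x+\bar y\,b(\Psi)+X\bar x$, which completes (7).

Finally, for $X=\mathbb E\phi x^\top$, Cauchy–Schwarz gives $|X|^2=\mathbb E\,\phi^\top Xx\le(\mathbb E|\phi|^2)^{1/2}(C/n)^{1/2}|X|$. This is (8). ∎

### C.4 Proof of Lemma B.4

Use Condition 3.1, Lemma B.2, $B\ge C_0M_1\log M_1$, and the Hoeffding and Chernoff bounds. Except with probability $M_1^{-15}$:

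- $|\hat{\mathbb E}z|\le n^{-1/2}$ and $\hat{\mathbb E}|h^0-x^*-z\rho e|^2\le C/n$;
- each relevant pattern is decisive in at most a fraction $4/M_1$ of the samples;
- each irrelevant pattern occurs in at most a fraction $2/M_2$ of the queries.

By orthogonality of the patterns, these imply spreadness. They also give the bound on $z\bar y$. Fix such a batch.

The norm $|x^*|$ is the same positive constant for all samples. Let $\Phi$ be the distribution function of $\mathcal N(0,\delta^2|x^*|^2)$. Let $\Phi_{i,z}$ be the empirical distribution function of $\sqrt m\,(\delta W_0x^*)_i$ over the samples with label $z$.

Each of these values has law $\Phi$. Two of them are independent unless their tasks share a pattern, which happens for a fraction $O(1/M_1)$ of the pairs. Hence $\operatorname{Var}\Phi_{i,z}(t)\le(C/M_1)\Phi(t)(1-\Phi(t))$, and so $\mathbb E\int|\Phi_{i,z}-\Phi|\le CM_1^{-1/2}$. The average of this integral over $i$ is a $C/\sqrt m$-Lipschitz function of $\sqrt m\,W_0$. By Gaussian concentration, except with probability $3e^{-cm/M_1}$, we have $\|W_0\|\le3$ and

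$$\frac1m\sum_i\int|\Phi_{i,z}-\Phi|\le Cn^{-1/2}\qquad(z=\pm1).$$

Now let $\Psi$ be any bounded state, and write $b=b(\Psi)$. By (7),

$$WVh=\delta W_0x^*+\xi+z\rho b,\qquad\hat{\mathbb E}|\xi|^2\le C/n.$$

Let $\Delta_{i,z}$ be the $L^1$ distance from $\Phi$ to the empirical distribution function of $\sqrt m\,(\delta W_0x^*+\xi)_i$ in class $z$. Each class contains at least a quarter of the batch, so

$$\Delta_{i,z}\le\int|\Phi_{i,z}-\Phi|+4\sqrt m\,\hat{\mathbb E}|\xi_i|,\qquad\text{and hence}\qquad\frac1m\sum_i\Delta_{i,z}\le Cn^{-1/2}.$$

Since $\Phi$ is Lipschitz, a monotone function at $L^1$ distance $\Delta$ from it is at uniform distance at most $C\sqrt\Delta$. So neuron $i$ fires on a fraction $\Phi(z\rho\sqrt m\,b_i)+O(\sqrt{\Delta_{i,z}})$ of class $z$. The two main terms sum to $1$, whatever $b_i$ is. Therefore

$$|\hat{\mathbb E}u-a/2|^2\le\frac Cm\sum_i\big(\Delta_{i,1}+\Delta_{i,-1}+1/n\big)\le C\tau^2.\qquad∎$$

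### C.5 Proof of Lemma B.5

By Lemma B.2, $z\bar y\ge\rho-r^4$ except with probability $4e^{-cr^8l_{tr}}$. Condition on such a sample and on $a$, and put $x=V^*h^0$. Then $|x|\ge v|\bar y|\ge c$, and the entries of $W^*x$ are independent Gaussians of variance $|x|^2/m$. Each has modulus at most $r^2/\sqrt m$ with probability $O(r^2)$. Chernoff's bound and Lemma B.4 give the stated probability when $C_0$ is large.

Fix a good sample. A perturbation of $W^*x$ of norm $O(r^3)$ moves only $O(r^2m)$ entries by more than $r^2/\sqrt m$. It therefore changes only $O(r^2m)$ signs, so it changes $u$ by $O(r)$.

Apply this observation to $f(x')=a^\top\sigma(W^*x')$ along the segment from $x$ to $x+r^3w$, where $|w|=1$. It gives

$$f(x+r^3w)-f(x)=r^3\langle W^{*\top}u^*,w\rangle+O(r^4).$$

By (5), the left side equals $r^3\frac\omega2\langle e,w\rangle+O(\tau)$. Since $\tau\le r^4$, we get $W^{*\top}u^*=\frac\omega2e+O(r)$. Substituting this and $x=\delta\bar x+v\bar ye$ into (3) yields $z\nabla F(\Psi^*)=L+N+O(r)$.

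Moving $\Psi$ by $O(r^3)$ changes $WVh$ by $O(r^3)$. By the same observation, it changes $u$, and hence the gradient, by $O(r)$. This proves the first identity in (9).

The second follows by integrating along the segment from $\Psi^*$ to $\Psi$. The chain rule holds almost everywhere on that segment, because each entry of $WVh$ is smooth and has derivative zero at almost every point where it vanishes. ∎
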